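# Maximum Entropy Exploration in Arbitrary State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an agent that knows how to plan also explore, at a cost that does not depend on the size of its world? The reduction of Hazan, Kakade, Singh and Van Soest needs a density oracle and a number of planning calls linear in the number of states, and it controls only the average of infinitely many trajectories. We study the entropy of the trajectory that the agent actually produces, measured through any kernel. The Shannon entropy of the visit frequencies is a special case.

For horizon $T$ and any state space, $O(T^2\log T)$ planning calls yield a policy with expected entropy $H^*-O(\log(2+H^*))$, where $H^*$ is the optimum over all history-dependent policies. The planner may remember one state and must be accurate from every starting state. No density estimation or discretization is used. In tabular MDPs and in unknown linear MDPs we remove the oracle and obtain polynomial-time algorithms. The method plans backwards in time, rewarding the agent for covering what an independent copy of itself would miss.

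## 1 Introduction

An agent with no reward signal can still try to see as much of its environment as possible. Hazan, Kakade, Singh and Van Soest [HKSV19] formalized this as maximizing the entropy of the state distribution, and reduced that problem to ordinary planning. Such a reduction matters most in environments too large to enumerate. For entropy, three obstacles keep their guarantee from reaching those environments.

- The number of planning calls is $\tilde O(|\mathcal S|/\varepsilon^2)$. Some such dependence is inherent in the form of the output: in a deterministic MDP, a mixture of $q$ deterministic policies reaches at most $qT$ states in $T$ steps.
- The method needs density estimates. Their experiments obtain these from a grid, after a random projection when the dimension is large.
- The entropy is that of an average over infinitely many episodes. A policy can maximize it while standing still in almost every episode.

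We address all three. Following Mutti, De Santi and Restelli [MDR22], we score the data that the agent collects within its budget of steps. Exact optimization is then NP-hard, and optimal policies may depend on the history. We show that the optimum can nevertheless be attained up to a lower-order term, with an amount of planning that depends on the budget alone.

### 1.1 Informal statement of contributions

We use a single oracle.

**Approximate planning oracle with a bookmark:** The oracle solves ordinary planning problems in which the reward may also depend on the state where the plan began. This is goal-conditioned planning with the starting state as the goal. Rewards are supplied as bounded random samples, each computed from two simulated rollouts.

**Theorem 1.1 (Main Theorem, informal).** *For every MDP with horizon $T$ and every normalized kernel on its states, Algorithm 1 makes $O(T^2\log T)$ oracle calls and returns a policy whose trajectory has expected entropy at least*
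$$H^*-3\log(1+H^*)-O(1).$$

Neither the error nor the number of calls depends on the number of states, the number of actions, or the dimension. The guarantee extends to entropy plus any additive reward. It holds in polynomial time, with no oracle or simulator, in unknown tabular and linear MDPs (Theorem 4.8). We know of no earlier polynomial-time algorithm that attains $(1-o(1))H^*$ as $H^*\to\infty$, even for Shannon entropy in a known tabular MDP.

Our planning oracle is stronger than that of [HKSV19]. It has the bookmark, it must be accurate from every starting state, and its rewards use a simulator. Lemma 3.1 shows that their two oracles cannot give a bound depending on $T$ alone. Our guarantee is asymptotic, and its constants are not optimized.

### 1.2 Related work

**Entropy of the averaged distribution:** The approach of [HKSV19] developed into the theory of convex MDPs [ZODS21], and its sample complexity was improved in [Tia+23]. These results concern expected visit frequencies.

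**Single trajectories:** The Shannon case of our objective is due to [MDR22], who proved its hardness and asked for tractable approaches. General utilities are treated in [MDDR23] and [SSM26], by dynamic programming and tree search over an exponentially large extended state space.

**Submodular planning:** The closest algorithmic work is by Rohwedder and Zenklusen [RZ26], following [CP05, PMZK24]. For monotone submodular rewards they obtain ratio $O(\log T)$ in quasi-polynomial time and $O(T^\varepsilon)$ in polynomial time. Their policies also condition on only a few earlier states. For deterministic dynamics, Belgi and Nutov [BN26] obtain a logarithmic ratio in polynomial time. These algorithms enumerate the states. Moreover, entropy never exceeds $\log T$, so a ratio of order $\log T$ certifies only a constant number of bits.

**Continuous states:** Practical methods maximize particle estimates of the entropy of a batch [MPR21]. We use the kernel entropy studied in [Bac23], whose exponential is the Vendi score [FD23].

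**Techniques:** We use options [SPS99], backward policy construction [BKNS03], and the Frank–Wolfe method with inexact steps [FW56, Jag13]. Lemma 3.2 adapts the loss analysis of the Widrow–Hoff rule [CLW96]. Lemma 4.4 was suggested by the Dirichlet principle for non-reversible chains [GL14]. Lemma 4.6 uses the dyadic decomposition of Rademacher and Menshov.

## 2 Preliminaries

Logarithms are in base 2. Spaces are standard Borel and maps are measurable.

**Markov decision process:** An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $T\ge2$, initial distribution $d_0$, and transitions $P_t(\cdot\mid s,a)$. A trajectory is $\tau=(s_0,\dots,s_{T-1})$. We fix weights $\omega_t>0$ with $\sum_{t<T}\omega_t=1$, and set $L=\lceil\log T\rceil$.

**Policies:** A policy chooses each action, possibly at random, as a function of the whole history. For a bounded reward $c:\mathcal S\to\mathbb R$, its value is $V(\pi)=\mathbb E_\pi\sum_{t<T}\omega_tc(s_t)$. Pure exploration is the case $c=0$.

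**Options:** An option for time $t$ is launched at time $t$ from a state $u$. It sees $u$ and everything that follows, and attaches to each action a bit saying whether that action is its last. It thus stops at some time $t'\in\{t+1,\dots,T\}$ in some state $s'$. A mixture of options draws one of its components at launch.

**Chains of options:** A chain $\mu=(\mu_0,\dots,\mu_{T-1})$ has one option for each time. Its *run* from $(t,u)$ launches $\mu_t$. Whenever an option stops at a time $t'<T$, the run forgets its past and launches $\mu_{t'}$ with fresh randomness. The pairs (time, state) at which options are launched are the *anchors* of the run. The run from $(0,s_0)$ is a policy, also denoted $\mu$.

## 3 The Objective: Entropy of the Trajectory

Let $\kappa(s,s')=\langle\psi(s),\psi(s')\rangle$, where each $\psi(s)$ is a unit vector in a real separable Hilbert space. Define
$$\rho_\tau=\sum_{t<T}\omega_t\,\psi(s_t)\psi(s_t)^\top,\qquad H(\rho_\tau)=\sum_p p\log\frac1p,$$
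where $p$ ranges over the nonzero eigenvalues of $\rho_\tau$, with multiplicity. There are at most $T$ of them, and they sum to one. Our objective is
$$R(\pi)=\mathcal H(\pi)+V(\pi),\qquad \mathcal H(\pi)=\mathbb E_\pi H(\rho_\tau).$$
We write $H^*=\sup_\pi\mathcal H(\pi)$.

### 3.1 Examples of reward functionals

For $\kappa(s,s')=\mathbf 1[s=s']$ on a countable space, $H(\rho_\tau)$ is the Shannon entropy of the visit frequencies $d_\tau$. Taking $c=\log Q$, for a distribution $Q$ bounded away from zero, gives $R=-\mathbb E\,\mathrm{KL}(d_\tau\|Q)$. The kernel $\mathbf 1[f(s)=f(s')]$ gives the entropy of a discrete feature $f$. A Gaussian kernel gives an entropy on $\mathbb R^n$ that needs no grid.

The pooled data of several episodes is covered by concatenating the episodes into one MDP. Discounting corresponds to $\omega_t\propto\gamma^t$, truncated at $T=\tilde O(1/(1-\gamma))$.

### 3.2 Landscape of the objective function

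#### 3.2.1 Insufficiency of the averaged objective

The objective of [HKSV19] is $H(d_\pi)$, where $d_\pi=\mathbb E_\pi d_\tau$. Their planner optimizes a given reward $r:\mathcal S\to\mathbb R$ from $d_0$. Their density oracle estimates $d_\pi$ to accuracy $\varepsilon_0\le1$ in the maximum norm.

**Lemma 3.1.** *For $N\ge T^3$, uniform weights and Shannon entropy, there is a family of MDPs with $N+1$ states, $N$ actions and $H^*=\log T$ such that:*

*(A) Every maximizer of $H(d_\pi)$ has $\mathcal H(\pi)\le2$.*

*(B) Any algorithm that sees the MDP only through $q$ calls to those two oracles achieves, in the worst case, expected entropy at most $1+(q+1)T\log T/(N\varepsilon_0)$.*

*Proof.* From the initial state, action $a\in[N]$ leads to state $a$. All these states are absorbing, except along a corridor $x_1\to\dots\to x_{T-1}$ of distinct states. Choosing $x_1$ gives entropy $\log T$. A policy that enters the corridor with probability $p$ has $\mathcal H\le1+p\log T$.

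For (A), the entropy of $d_\pi$ conditioned on $[N]$ is at most $1+p\log T+(1-p)\log N$. A uniform choice outside the corridor achieves at least $\log N-1$. So a maximizer has $p\log(N/T)\le2$, and hence $p\log T\le1$.

For (B), place the corridor uniformly at random. Answer queries as if there were no corridor, for as long as those answers are valid. The planner's answer, to go to a state of largest reward, is invalid with probability at most $T/N$. A density answer is invalid only if the queried policy has $p>\varepsilon_0$, which has probability at most $T/(N\varepsilon_0)$ by Markov's inequality. The output computed from these answers enters the corridor with probability at most $T/N$. A union bound finishes the proof. ∎

#### 3.2.2 A concave surrogate

For $i=1,\dots,L$, let
$$D_i(t,s)=\exp\!\big(-2^{i-1}\omega_t\,\psi(s)\psi(s)^\top\big).$$
The *sketch* of a list of visits at times $t_1<\dots<t_m$ is the tuple $C=(C_1,\dots,C_L)$, where
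$$C_i=I-M_i^\top M_i,\qquad M_i=D_i(t_m,s_{t_m})\cdots D_i(t_1,s_{t_1}).$$
The empty list has sketch $0$. In the Shannon case, $C_i$ is diagonal with entries $1-e^{-2^iw(s)}$, where $w(s)$ is the total weight of the listed visits to $s$. It records which states are covered at resolution $2^{-i}$.

For tuples of operators, define
$$\operatorname{Tr}C=\sum_i2^{-i}\operatorname{tr}C_i,\qquad\langle C,C'\rangle=\sum_i2^{-i}\operatorname{tr}(C_i^\top C'_i),\qquad\Phi(C)=\operatorname{Tr}C-\tfrac12\|C\|^2,$$
where $\|C\|^2=\langle C,C\rangle$. For sketches, these quantities can be computed in polynomial time from the kernel matrix of the listed states.

The function $\Phi$ is concave. Its scalar form $h-h^2/2$ is half the probability that an event of probability $h$ occurs in at least one of two independent trials.

**Lemma 3.2.** *Let $C$ be the sketch of any sublist of a state sequence $\tau$. Then $0\preceq C_i\preceq I$ and $C_i\preceq2^i\rho_\tau$. Consequently,*
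$$\|C\|^2\le\operatorname{Tr}C\le L\qquad\text{and}\qquad\operatorname{Tr}C\le H(\rho_\tau)+1.$$

*Proof.* The first claim holds because $M_i$ is a contraction. For the second, fix a vector $x$ and solve $\dot z=-\frac12K(\theta)z$ with $z(0)=x$. Here $K$ takes the values $2^i\omega_t\psi(s_t)\psi(s_t)^\top$ for the listed visits in order, each for one unit of time. The final value of $z$ is $M_ix$. Since $K\succeq0$,
$$\frac{d}{d\theta}\big(2\|z-x\|^2-\|z\|^2\big)=2x^\top Kz-z^\top Kz\le x^\top Kx.$$
Integrating gives $\|x\|^2-\|M_ix\|^2\le2^ix^\top\rho_\tau x$.

In an eigenbasis of $\rho_\tau$, the two bounds give $2^{-i}\operatorname{tr}C_i\le\sum_p\min(2^{-i},p)\le1$. Finally, write $\log(1/p)=n+\theta$ with $n$ an integer and $\theta\in[0,1)$. Then
$$\sum_{i\ge1}\min(2^{-i},p)=p(n+2^\theta)\le p\log(1/p)+p.\qquad∎$$

## 4 Algorithms & Main Results

The algorithm builds a chain from its last option to its first.

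**Approximate planning oracle with a bookmark:** Given a time $t$, a terminal reward $r(u,t',s')$ and a tolerance $\varepsilon$, the call $\mathrm{ApproxPlan}(t,r,\varepsilon)$ returns an option for time $t$. From every launch state $u$, this option maximizes
$$\mathbb E\Big[\sum_{t\le j<t'}\omega_jc(s_j)+r(u,t',s')\Big]$$
over all options to within $\varepsilon$. This is ordinary planning in the MDP whose state is extended by the time and a read-only copy of $u$.

For the run of a chain from $(t,u)$, let $h_t(u)$ be the expected sketch of its anchors, and let $v_t(u)=\mathbb E\sum_{t\le j<T}\omega_jc(s_j)$. Put $h_T=0$ and $v_T=0$. For any option $\sigma$ launched at $(t,u)$, define
$$g^\sigma=\mathbb E_\sigma h_{t'}(s'),\qquad v^\sigma=\mathbb E_\sigma\Big[\sum_{t\le j<t'}\omega_jc(s_j)+v_{t'}(s')\Big],\qquad F_{t,u}(\sigma)=v^\sigma+\Phi(g^\sigma).$$
These depend on the chain only through $\mu_{t+1},\dots,\mu_{T-1}$. Both $g^\sigma$ and $v^\sigma$ are linear under mixtures, so $F_{t,u}$ is concave.

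---

**Algorithm 1: Backward planning against an independent copy.**

1. **Input:** number of iterations $K$, tolerance $\varepsilon$.
2. For $t=T-1,\dots,0$:
   - For $k=0,\dots,K-1$:
     - With $g^0=0$, and $g^k=g^{\mu^k}$ for $k\ge1$, define
       $$r_k(u,t',s')=v_{t'}(s')+\operatorname{Tr}h_{t'}(s')-\langle g^k(u),h_{t'}(s')\rangle.$$
     - Compute $\sigma_k=\mathrm{ApproxPlan}(t,r_k,\varepsilon)$.
     - Form the mixture $\mu^{k+1}=(1-\eta_k)\mu^k+\eta_k\sigma_k$, where $\eta_k=2/(k+2)$. In particular, $\mu^1=\sigma_0$.
   - Set $\mu_t=\mu^K$.
3. **Return** $\mu=(\mu_0,\dots,\mu_{T-1})$.

---

The functions $h$, $g$ and $v$ are never stored. To sample $r_k(u,t',s')$, perform a run from $(t',s')$, with total reward $v$ and anchor sketch $C$. Independently, launch $\mu^k$ from $(t,u)$, continue with the chain, and let $C'$ be the sketch of the anchors after time $t$. Take $C'=0$ if $k=0$. Then
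$$v+\sum_i2^{-i}\operatorname{tr}\big((I-C'_i)C_i\big)$$
is an unbiased sample. Its second term lies in $[0,L]$ and measures what the first run covers and the second misses.

**Theorem 4.1 (Main Theorem).** *Let $K=16LT$ and $\varepsilon=1/(4T)$. Algorithm 1 makes $16LT^2$ oracle calls, and its output satisfies, for every history-dependent policy $\pi$,*
$$R(\mu)\ge R(\pi)-3\log\big(2\mathcal H(\pi)+5\big)-13.$$

Taking $c=0$ and the supremum over $\pi$ gives the statement for entropy.

**Corollary 4.2.** *For $c=0$, the output satisfies $\mathcal H(\mu)\ge H^*-3\log(2H^*+5)-13$.*

Call a chain *locally optimal with errors* $\delta_t:\mathcal S\to[0,\infty)$ if
$$F_{t,u}(\sigma)\le F_{t,u}(\mu_t)+\delta_t(u)\qquad\text{for all }t,u,\sigma.$$
The theorem rests on two lemmas. The first is the usual Frank–Wolfe bound. The second carries the main idea.

**Lemma 4.3.** *Suppose that at stage $t$ each $\sigma_k$ is $\varepsilon_k(u)$-optimal for $r_k$ from $u$. Then the chain is locally optimal with*
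$$\delta_t(u)=\frac{4L}{K+2}+\sum_k\alpha_k\varepsilon_k(u),$$
*where $\alpha_k$ is the weight of $\sigma_k$ in $\mu_t$.*

**Lemma 4.4.** *If $\mu$ is locally optimal with errors $\delta_t$, then for every policy $\pi$,*
$$R(\mu)\ge R(\pi)-3\log\big(2\mathcal H(\pi)+5\big)-12-2\sum_{t<T}\mathbb E_\pi\delta_t(s_t).$$

*Proof of Theorem 4.1.* Lemma 4.3 gives $\delta_t\le1/(2T)$. Apply Lemma 4.4. ∎

The same two lemmas show that the planner need only be accurate on average over the states that $\pi$ visits.

*Proof of Lemma 4.3.* Fix $(t,u)$ and let $\Delta_k=\sup_\sigma F_{t,u}(\sigma)-F_{t,u}(\mu^k)$. The value of $\sigma$ under $r_k$ is $v^\sigma+\operatorname{Tr}g^\sigma-\langle g^k,g^\sigma\rangle$. For $k\ge1$ this is the linearization of $F_{t,u}$ at $\mu^k$, up to a constant.

By Lemma 3.2, expected sketches have squared norm at most $L$ and nonnegative inner products. Their squared distances are therefore at most $2L$. Concavity and the quadratic form of $\Phi$ give
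$$\Delta_1\le\varepsilon_0+L,\qquad\Delta_{k+1}\le(1-\eta_k)\Delta_k+\eta_k\varepsilon_k+\eta_k^2L.$$
Let $\bar\varepsilon_k$ be the average of $\varepsilon_0,\dots,\varepsilon_{k-1}$ under the weights of $\mu^k$. Induction gives $\Delta_k-\bar\varepsilon_k\le4L/(k+2)$, using $(k+1)(k+3)\le(k+2)^2$. ∎

To prove Lemma 4.4, we follow a trajectory of the competitor $\pi$ and watch $h_t(s_t)$, which describes what our chain would cover if it took over at time $t$. Local optimality forces this quantity to account for the competitor's current state, and to vary little at every time scale. A chaining argument shows that these two properties limit the competitor's entropy.

Write $g_t=g^{\mu_t}$ and $\Gamma_t(u)=\Phi(h_t(u))-\Phi(g_t(u))$. This is the gain from including the anchor $(t,u)$ in the sketch.

**Lemma 4.5.** *For all $t$ and $u$:*

*(A) $\Gamma_t(u)\ge\omega_t\sum_i\|(I-h_{t,i}(u))\psi(u)\|^2$.*

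*(B) $\Gamma_t(u)\ge\frac12\|h_t(u)-g_t(u)\|^2$.*

For $\theta\in[0,1)$, let $t(\theta)$ be the time $t$ with $\sum_{j<t}\omega_j\le\theta<\sum_{j\le t}\omega_j$. Let $t(1)=T$.

**Lemma 4.6.** *Fix a state sequence $\tau$, a number $J\ge5$, and $L$-tuples $G_0,\dots,G_T$ of Hilbert–Schmidt operators with $G_T=0$. Put*
$$\mathcal E_\ell=\sum_{n=0}^{2^\ell-1}\big\|G_{t(n2^{-\ell})}-G_{t((n+1)2^{-\ell})}\big\|^2.$$
*Then*
$$\sum_{t<T}\omega_t\sum_i\|(I-G_{t,i})\psi(s_t)\|^2\ \ge\ H(\rho_\tau)-3\log\big(J+H(\rho_\tau)\big)-6-\sum_{\ell\ge1}\frac{\sqrt{\mathcal E_\ell}}{(J+\ell)^{3/2}}.$$

*Proof of Lemma 4.4.* Fix $(t,u)$ and an option $\sigma$. Write $g=g_t(u)$ and $h'=h_{t'}(s')$. By Jensen's inequality and the parallelogram law,
$$\Phi\Big(\frac{g+g^\sigma}2\Big)\ge\mathbb E_\sigma\Phi\Big(\frac{g+h'}2\Big)=\frac12\Phi(g)+\frac12\mathbb E_\sigma\Phi(h')+\frac18\mathbb E_\sigma\|g-h'\|^2.$$
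Local optimality, applied to the equal mixture of $\mu_t$ and $\sigma$, therefore yields
$$v^\sigma+\mathbb E_\sigma\Big[\Phi(h')+\tfrac14\|g-h'\|^2\Big]\le v_t(u)+\Phi(g)+2\delta_t(u).$$
With $U_t=v_t+\Phi(h_t)$, this is the Bellman inequality
$$\Gamma_t(u)+\mathbb E_\sigma\Big[\sum_{t\le j<t'}\omega_jc(s_j)+\tfrac14\|g_t(u)-h_{t'}(s')\|^2+U_{t'}(s')\Big]\le U_t(u)+2\delta_t(u).\tag{4.1}$$

Take any deterministic times $0=t_0<\dots<t_m=T$. Conditioned on the history at $t_k$, following $\pi$ until $t_{k+1}$ is an option. Sum (4.1) over $k$ and take expectations. Since $U_T=0$, this gives
$$\mathbb E_\pi\sum_{k<m}\Big[\Gamma_{t_k}(s_{t_k})+\tfrac14\|g_{t_k}(s_{t_k})-h_{t_{k+1}}(s_{t_{k+1}})\|^2\Big]\le A,\tag{4.2}$$
where
$$A=\mathbb E\,U_0(s_0)-V(\pi)+2\sum_{t<T}\mathbb E_\pi\delta_t(s_t).$$
The same $A$ serves for every choice of times.

Put $G_t=h_t(s_t)$. Using all times in (4.2), together with Lemma 4.5(A),
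$$\mathbb E_\pi\sum_{t<T}\omega_t\sum_i\|(I-G_{t,i})\psi(s_t)\|^2\le A.$$
Next use the distinct values of $t(n2^{-\ell})$ as the times. Lemma 4.5(B), the triangle inequality, and $(x+y)^2\le6(x^2/2+y^2/4)$ give
$$\mathbb E_\pi\mathcal E_\ell\le6A\qquad\text{for every }\ell.$$

Apply Lemma 4.6 with $J=\mathcal H(\pi)+5$ and take expectations. Jensen's inequality and $\sum_{\ell\ge1}(J+\ell)^{-3/2}\le2/\sqrt J$ give
$$A\ge\mathcal H(\pi)-3\log\big(2\mathcal H(\pi)+5\big)-6-2\sqrt{6A/J}.$$
If $A\le J$, then $2\sqrt{6A/J}<5$. Otherwise $A>\mathcal H(\pi)$. In both cases,
$$A\ge\mathcal H(\pi)-3\log\big(2\mathcal H(\pi)+5\big)-11.$$
Finally, Lemma 3.2 gives $\mathbb E\,U_0(s_0)\le V(\mu)+\mathbb E\operatorname{Tr}h_0(s_0)\le R(\mu)+1$. Substituting this into the definition of $A$ proves the lemma. ∎

*Proof of Lemma 4.5.* Fix $i$ and abbreviate $h=h_{t,i}(u)$, $g=g_{t,i}(u)$, $D=D_i(t,u)$ and $\psi=\psi(u)$. The first anchor contributes the rightmost factor of $M_i$, so
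$$I-h=D(I-g)D.\tag{4.3}$$
Let $x=2^i\omega_t$ and $\beta=e^{-x/2}$. In block form with respect to $\psi$ and its orthogonal complement,
$$I-g=\begin{pmatrix}a&b^\top\\ b&Z\end{pmatrix},\qquad I-h=\begin{pmatrix}\beta^2a&\beta b^\top\\ \beta b&Z\end{pmatrix}.$$
Scale $i$ thus contributes $2^{-i}\gamma_i$ to $\Gamma_t(u)$, where
$$\gamma_i=\tfrac12(1-\beta^4)a^2+(1-\beta^2)\|b\|^2.$$
Since $1-\beta^4\ge2x\beta^4$ and $1-\beta^2\ge x\beta^2$, we have $\gamma_i\ge x\|(I-h)\psi\|^2$. Also,
$$\tfrac12\|h-g\|_F^2=\tfrac12(1-\beta^2)^2a^2+(1-\beta)^2\|b\|^2\le\gamma_i.$$
Multiply each inequality by $2^{-i}$ and sum over $i$. ∎

*Proof of Lemma 4.6.* Write $\rho=\rho_\tau$ and $\psi_t=\psi(s_t)$. Let
$$f(p)=16p\big(J+\log(1/p)\big)^3.$$
This function is increasing on $(0,1]$ because $J>3/\ln2$. Let $\Pi_i$ project onto the eigenvectors of $\rho$ whose eigenvalues $p>0$ satisfy $2^if(p)\le1$. Then
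$$\|(I-G_{t,i})\psi_t\|^2\ge\|\Pi_i(I-G_{t,i})\psi_t\|^2\ge\|\Pi_i\psi_t\|^2-2\psi_t^\top\Pi_iG_{t,i}\psi_t.$$
So the left side of the lemma is at least $\sum_i\operatorname{tr}(\Pi_i\rho)-2X$, where $X=\sum_t\omega_t\sum_i\psi_t^\top\Pi_iG_{t,i}\psi_t$.

*The main term.* The number of indices $i$ at which an eigenvalue $p$ is counted is at least
$$\min\Big\{L,\ \log\frac1{f(p)}-1\Big\}\ge\log\frac1p-3\log\Big(J+\log\frac1p\Big)-5-\Big(\log\frac{2^{-L}}p\Big)_+.$$
Multiply by $p$ and sum. Since $(\log y)_+\le y$, the last term costs at most $T2^{-L}\le1$. By Jensen's inequality,
$$\sum_i\operatorname{tr}(\Pi_i\rho)\ge H(\rho)-3\log\big(J+H(\rho)\big)-6.$$

*The cross term.* Write $G(\theta)=G_{t(\theta)}$. For $\theta\in(0,1)$, let $\theta_\ell=2^{-\ell}\lceil2^\ell\theta\rceil$. Since $G$ is a right-continuous step function and $G(\theta_0)=G_T=0$,
$$G(\theta)=\sum_{\ell\ge1}\big(G(\theta_\ell)-G(\theta_{\ell-1})\big),$$
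with bounded partial sums. On the cell $((n-1)2^{-\ell},n2^{-\ell}]$, the $\ell$-th term is a constant $\Delta_{\ell,n}$. It is zero for even $n$, and equals $G(n2^{-\ell})-G((n+1)2^{-\ell})$ for odd $n$. Hence $\sum_n\|\Delta_{\ell,n}\|^2\le\mathcal E_\ell$.

Let $\rho_{\ell,n}$ be the integral of $\psi_{t(\theta)}\psi_{t(\theta)}^\top$ over this cell. Then $0\preceq\rho_{\ell,n}\preceq\rho$ and $\operatorname{tr}\rho_{\ell,n}=2^{-\ell}$. With $W=\sum_i2^i\Pi_i$, the Cauchy–Schwarz inequality gives
$$X=\sum_{\ell\ge1}\sum_{n,i}\operatorname{tr}\big(\rho_{\ell,n}\Pi_i\Delta_{\ell,n,i}\big)\le\sum_{\ell\ge1}\sqrt{\mathcal E_\ell\,b_\ell},\qquad b_\ell=\sum_n\operatorname{tr}\big(W\rho_{\ell,n}^2\big).$$
It remains to show that $b_\ell\le2\lambda$, where $\lambda=\frac18(J+\ell)^{-3}$.

On an eigenvector of $\rho$ with eigenvalue $p>0$, the eigenvalue of $W$ is a sum of distinct powers of two, each at most $1/f(p)$. It is therefore at most $2/f(p)$. Split $W=W'+W''$ according to whether $p>2^{-\ell}$ or $p\le2^{-\ell}$.

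By monotonicity of $f$, we have $W'\preceq2^\ell\lambda I$. Since $\sum_n\operatorname{tr}\rho_{\ell,n}^2\le2^{-\ell}$, the part $W'$ contributes at most $\lambda$ to $b_\ell$.

For the other part, $W''\preceq\lambda\rho^+$, where $\rho^+$ is the pseudoinverse. The relation $\rho_{\ell,n}\preceq\rho$ implies $\rho_{\ell,n}^{1/2}\rho^+\rho_{\ell,n}^{1/2}\preceq I$, and so $\operatorname{tr}(\rho^+\rho_{\ell,n}^2)\le\operatorname{tr}\rho_{\ell,n}$. Summing over $n$, the part $W''$ also contributes at most $\lambda$. ∎

### 4.1 Tabular and linear settings

We now remove the oracle. Actions are finite from here on. Running time counts operations on real numbers and evaluations of the given functions.

#### 4.1.1 The known MDP case

If $\mathcal S$ is finite, each $h_t(s)$ is a tuple of matrices of order at most $|\mathcal S|$. It can be computed exactly from (4.3) and the transition probabilities. Each oracle call is solved by backward induction on $O(|\mathcal S|^2T)$ states.

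**Corollary 4.7.** *For an explicitly given finite MDP, a policy with the guarantee of Theorem 4.1 can be computed deterministically in time $\operatorname{poly}(|\mathcal S|,|\mathcal A|,T)$.*

#### 4.1.2 The unknown MDP case

In a linear MDP [JYWJ20], the state space is arbitrary and
$$P_j(\cdot\mid s,a)=\langle\varphi(s,a),\nu_j(\cdot)\rangle.$$
The features $\varphi(s,a)\in\mathbb R^d$ are known and have norm at most one. The vector measures $\nu_j$ are unknown and satisfy $\|\int f\,d\nu_j\|\le\sqrt d$ whenever $|f|\le1$. Every finite MDP has this form with $d=|\mathcal S||\mathcal A|$.

The agent can only play episodes from $d_0$. The kernel $\kappa$ and the known reward $c$ need not be related to $\varphi$.

**Theorem 4.8.** *In an unknown linear MDP, a randomized algorithm using $\operatorname{poly}(d,|\mathcal A|,T,\|c\|_\infty)$ time and episodes returns a policy $\mu$, executable in polynomial time, such that for every policy $\pi$,*
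$$\mathbb E\,R(\mu)\ge R(\pi)-3\log\big(2\mathcal H(\pi)+5\big)-13.$$

We use the following guarantee for reward-free exploration. It is Lemma 3.2 of [WDYS20], applied to their exploration phase with horizon $j+1$. The normalized bonus bounded there dominates the norm below.

**Lemma 4.9 ([WDYS20]).** *For $j<T$ and $\xi\in(0,1)$, there is a procedure running in time $\operatorname{poly}(d,|\mathcal A|,T,1/\xi)$ that plays episodes up to the action at time $j$ and uses no later states. Let $\varphi_n$ be its features at time $j$, and let $\Lambda=I+\sum_n\varphi_n\varphi_n^\top$. With probability at least $1-\xi$,*
$$\sup_\pi\mathbb E_\pi\|\varphi(s_j,a_j)\|_{\Lambda^{-1}}\le\xi.$$

*Proof of Theorem 4.8.* We carry out the inner loop of Algorithm 1 at the moment an option is launched, using stored runs.

Work in the Hilbert space of pairs consisting of a real number and a tuple of operators. To a run with total reward $v$ and anchor sketch $C$, attach $X=(v+\operatorname{Tr}C,\,C)$. To an option, attach $y^\sigma=(v^\sigma+\operatorname{Tr}g^\sigma,\,g^\sigma)$. The value of $\sigma$ under $r_k$ is then $\langle(1,-g^k),y^\sigma\rangle$.

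Put $B_j=2L+\|c\|_\infty\sum_{j\le j'<T}\omega_{j'}$ and $B=B_0$. A run from time $j$ has $\|X\|\le B_j$, and every option has $\|y^\sigma\|\le B$. Set
$$K=16LT,\qquad\xi=\big(192KT^2B^2\sqrt d\big)^{-1}.$$

*Data for stage $t$.* For each $k<K$ and $t\le j<T$, run the procedure of Lemma 4.9 afresh. Finish each episode with the already constructed chain from time $j+1$. Store the feature $\varphi_n$, the state $s'_n$ at time $j+1$, and the vector $X_n$ of the finishing run.

*The option $\mu_t$.* When launched from $u$, it sets $\hat g^0=0$ and performs iterations $k=0,\dots,K-1$. Iteration $k$ sets $w=(1,-\hat g^k)$ and, for $j=T-1,\dots,t$, uses dataset $(k,j)$ to define
$$\hat Q_j(s,a,b)=\operatorname{proj}_{B_j}\Big[(\omega_jc(s),0)+\sum_nY_n^b\,\varphi_n^\top\Lambda^{-1}\varphi(s,a)\Big].$$
The projection is onto the ball of radius $B_j$. The bit $b$ is "stop" or "go", with targets
$$Y_n^{\rm stop}=X_n,\qquad Y_n^{\rm go}=\hat Y_{j+1}(s'_n).$$
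Only "stop" is allowed at $j=T-1$.

The option $\sigma_k$ chooses $(a,b)$ to maximize $\langle w,\hat Q_j(s,a,b)\rangle$, and $\hat Y_j(s)$ is the chosen vector $\hat Q_j$. Next, $\hat g^{k+1}$ is $(1-\eta_k)\hat g^k$ plus $\eta_k$ times the second component of $\hat Y_t(u)$. After the last iteration, $\mu_t$ follows $\sigma_k$ with probability $\alpha_k$.

All these vectors are linear combinations of $(1,0)$ and the stored $X_n$, whose inner products come from the kernel. No other option is invoked. Hence $\mu_t$ runs in polynomial time, and so does data collection.

*Regression error.* Fix $u$ and condition on all other datasets of stage $t$ and of later times. This fixes the function $\hat Y_{j+1}$. Condition also on the episodes of dataset $(k,j)$ up to their actions at time $j$.

For either bit, the targets are now independent and have norm at most $B$. By linearity of the MDP, the expected target after $(s,a)$ is $\Theta\varphi(s,a)$, for an operator $\Theta$ of norm at most $B\sqrt d$. The regression error at $(s,a)$ is at most $\|\varphi(s,a)\|_{\Lambda^{-1}}$ times
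$$\Big\|\sum_n(Y_n^b-\Theta\varphi_n)\varphi_n^\top\Lambda^{-1/2}\Big\|_F+B\sqrt d.$$
The first term has second moment at most $B^2\sum_n\|\varphi_n\|_{\Lambda^{-1}}^2\le B^2d$. Let $Z_{kj}(u)$ be the sum of the displayed quantity over the two bits. Its conditional mean is at most $4B\sqrt d$. Projection does not increase the error, because $(\omega_jc(s),0)+\Theta\varphi(s,a)$ lies in the ball.

Let $m_{kj}(u)$ be the maximum of $\mathbb E\|\varphi(s_j,a_j)\|_{\Lambda^{-1}}$ over policies started at $(t,u)$. It is fixed by the conditioning above. Following $\pi$ until time $t$ and a maximizer afterwards is a policy, so Lemma 4.9 gives $\mathbb E\,\mathbb E_\pi m_{kj}(s_t)\le2\xi$. Thus $e(u)=\sum_{k,j}Z_{kj}(u)m_{kj}(u)$ satisfies
$$\mathbb E\,\mathbb E_\pi e(s_t)\le8KTB\sqrt d\,\xi.$$

*Planning error.* Sum the regression errors along $\sigma_k$, and then along an arbitrary option $\sigma$ using the greedy choice of $\hat Y_j$. This gives
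$$\|\hat Y_t(u)-y^{\sigma_k}\|\le e(u),\qquad\langle w,y^\sigma\rangle\le\langle w,\hat Y_t(u)\rangle+\|w\|e(u).$$
Since $\|w\|\le2B$, the option $\sigma_k$ is $4Be(u)$-optimal in the direction $w$. Averaging the first inequality over earlier iterations gives $\|\hat g^k-g^k\|\le e(u)$. So $\sigma_k$ is $6Be(u)$-optimal for $r_k$.

By Lemma 4.3 and the choice of $\xi$,
$$\mathbb E\,\mathbb E_\pi\delta_t(s_t)\le\frac{4L}{K+2}+48KTB^2\sqrt d\,\xi\le\frac1{2T}.$$
Taking expectations in Lemma 4.4 completes the proof. ∎
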